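# HILL-CLIMBING BY TERNARY EXCHANGES MISSES THE HUFFMAN CODE BY Θ(log² n / log log n) BITS PER SYMBOL IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parker and Ram showed that the cost of a binary prefix code is submodular on the *imbalance lattice* of code trees, whose edges replace three codeword lengths at a time. They proposed hill-climbing in this lattice as a coding method. We determine how far from optimal such a search can stop. Call a code on $n$ symbols *$r$-stable* if no replacement of at most $r$ of its lengths improves it. For $3\le r\le n/32$, the worst $r$-stable code exceeds the Huffman code by $\Theta(\log n\,\log(n/r)/\log(r\log n))$ bits per symbol. For $3\le r\le n^{o(1)}$ the leading constant is exactly $1/2$, so a local minimum can cost an unbounded factor more than a fixed-length code. When $r\ge3$ and $n/r\to\infty$, the worst ratio to the Huffman cost is $(1+o(1))\log(n/r)$. On sufficiently long messages, an adaptive coder that climbs to a local minimum after each symbol can be forced arbitrarily close to the worst additive loss, from any initial code. We also show that a neighborhood structure on path-length sequences with no false local minima must have exponential size, and that lexicographic first-improvement search by ternary exchanges can take exponentially many steps.

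**Key words.** Huffman coding, adaptive coding, prefix codes, imbalance lattice, submodular functions, local search, locality gap, exact neighborhoods, lower bounds.

**AMS subject classifications.** 94A45, 94A29, 90C27, 68Q25, 05C05, 06A07

## 1. Introduction.

Huffman's algorithm [6] builds an optimal prefix code from scratch. When a code is already in use and the symbol frequencies drift, it is tempting to repair the code by small changes instead. How good is a code that admits no small repair?

Parker and Ram [12] gave this question a natural setting. They represented a code tree by its sorted path-lengths, and showed that **ternary exchanges** of these lengths generate a lattice (see also [2]). They proved that the cost of a code is **submodular** on this lattice, a discrete counterpart of convexity. They then suggested hill-climbing in the lattice as a source of greedy and adaptive coding algorithms.

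They also observed that the analogy with convexity is imperfect. Their example on nine symbols has a local minimum of cost 1298 and a global minimum of cost 1276, a difference of 0.044 bits per symbol [12, §5.1]. We know of no later bound, upper or lower, on this difference. Their results therefore leave room for several improvements. Local minima might always be nearly optimal. Somewhat larger exchanges might eliminate them. An adaptive coder that starts from a good code might never meet them.

We show that none of these holds, and we find the guarantee that does hold. With ternary exchanges, the worst local minimum wastes
$$\Big(\frac12+o(1)\Big)\frac{\log^2 n}{\log\log n}$$
bits per symbol. A code that ignores the frequencies altogether wastes at most $\log n$. Allowing exchanges of $r\le n^{o(1)}$ lengths only changes the denominator to $\log(r\log n)$, and the waste remains unbounded whenever $r=o(n)$.

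The bad codes are **terraced trees**, constructed in Section 3. Section 4 proves the matching upper bounds and states the main result, Theorem 4.5. Section 5 treats arbitrary neighborhoods and running time, and Section 6 treats adaptive coding.

## 2. Codes, Exchanges, and Local Minima.

**2.1. Path-Length Sequences and Their Profiles.** Logarithms are to base 2. The symbols $1,\dots,n$ have weights $w_1\ge\dots\ge w_n>0$. A **code** assigns them nonnegative integer lengths $\ell_i$ with $\sum_i2^{-\ell_i}=1$. Such lengths are exactly the leaf depths of a full binary tree. The **cost** of the code is
$$g_{\mathbf w}(\boldsymbol\ell)=\sum_i w_i\ell_i ,$$
and $\mathrm{OPT}$ denotes the least cost. An ascending code is a **path-length sequence**. Sorting a code never increases its cost.

We use two standard facts [3]. First, if positive numbers $\pi_j$ have sum at most 1, some code on their indices has lengths at most $\lceil\log(1/\pi_j)\rceil$. Second, if $\sum w_i=1$, every code costs at least the entropy $H=\sum w_i\log(1/w_i)$, with equality only when $w_i=2^{-\ell_i}$ for all $i$.

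The **profile** of a path-length sequence is $N_d=\#\{i:\ell_i\le d\}$, for $d\ge0$. Level counts of this kind are customary in dynamic programming for codes [5, 11]. Changing the order of summation gives
$$g_{\mathbf w}(\boldsymbol\ell)=\sum_{d\ge0}\ \sum_{i>N_d}w_i,\qquad\qquad \sum_{d\ge0}N_d\,2^{-d}=2. \tag{2.1}$$

**2.2. Exchanges and Stability.**

DEFINITION 2.1. *Two path-length sequences of length $n$ differ by an* **$r$-exchange** *if, as multisets, they have at least $n-r$ entries in common. A sequence is* **$r$-stable** *for $\mathbf w$ if no $r$-exchange strictly lowers its cost.*

The sequence is sorted again after an exchange, so far more than $r$ symbols may receive new lengths. We assume $3\le r\le n$ throughout.

By [12, Theorem 3.4], the nontrivial 3-exchanges are the ternary exchanges. For $1\le p<q$, the **balancing exchange** $(p,q)$ replaces the entries $p,\,q+1,\,q+1$ by $p+1,\,p+1,\,q$. It changes the profile by
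$$-1\ \text{ at level }p,\qquad +1\ \text{ at each level }p<d<q,\qquad +2\ \text{ at level }q. \tag{2.2}$$
The **imbalancing exchange** $(p,q)$ is its inverse. Either one is applicable exactly when the resulting profile is nonnegative and nondecreasing. The exchange is **minimal** if $q=p+1$.

Every edge of the imbalance lattice is a ternary exchange. An $r$-stable sequence is therefore cheapest among all sequences within $\lfloor r/3\rfloor$ edges of it.

DEFINITION 2.2. *The* **additive gap** *and the* **multiplicative gap** *are*
$$\Gamma(n,r)=\sup\,\big(g_{\mathbf w}(\boldsymbol\ell)-\mathrm{OPT}\big),\qquad R(n,r)=\sup\ g_{\mathbf w}(\boldsymbol\ell)/\mathrm{OPT},$$
*taken over all $\mathbf w$ of length $n$ with sum 1, and all $\boldsymbol\ell$ that are $r$-stable for $\mathbf w$.*

The second quantity is the *locality gap* of approximation algorithms [1].

**2.3. Recognizing Optimal Codes.** Sections 5 and 6 need weights with a prescribed set of optimal codes. A routine Lagrangian argument supplies them. Here the weights need not sum to 1.

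THEOREM 2.3. *Call a code* **matched** *to $\mathbf w$ if $2^{-\ell_i}\le w_i\le2^{1-\ell_i}$ for all $i$. If some code is matched, then the optimal codes are exactly the matched codes.*

*Proof.* Every code satisfies $g_{\mathbf w}(\boldsymbol\ell)+2=\sum_i(w_i\ell_i+2^{1-\ell_i})$. Raising $\ell_i$ by one changes the $i$th term by $w_i-2^{-\ell_i}$, which increases with $\ell_i$. So that term is least precisely when the stated inequalities hold. □

## 3. Terraced Trees Are Bad Local Minima.

Suppose the leaves of a tree lie on a few widely separated levels. Pushing one leaf down makes room for many leaves from the level below, but an $r$-exchange can bring up only $r$ of them. The lower level can then hold most of the weight and still be unable to rise.

**3.1. A Criterion for Stability.**

DEFINITION 3.1. *Let $0=D_0<D_1<\dots<D_b$. A path-length sequence is* **terraced** *at these depths if each of $D_1,\dots,D_b$ occurs in it, and no other value does except possibly $D_b+1$. For $j<b$,* **terrace** *$j$ consists of the symbols of length $D_j$. Terrace $b$ consists of the remaining symbols. The* **steps** *are $\gamma_j=D_j-D_{j-1}$.*

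THEOREM 3.2. *Let $\boldsymbol\ell$ be terraced, and let every symbol of terrace $j$ have weight $W_j$. Then $\boldsymbol\ell$ is $r$-stable provided that*
$$2^{\gamma_j}>2r\quad(2\le j\le b),\qquad\qquad W_j\ge r\sum_{i>j}(\gamma_i+1)W_i\quad(1\le j<b).$$

*Proof.* Let a nontrivial $r$-exchange change $N_d$ by $y_d$, so that $|y_d|\le r$. Regard a positive $y_d$ as $y_d$ *credits* at level $d$, and a negative $y_d$ as $|y_d|$ *debits*. Give each credit or debit at level $d$ the mass $2^{-d}$. By (2.1), credits and debits have the same total mass. Also by (2.1), a credit at level $d$ saves the weight of a symbol with $\ell_i>d$, and a debit costs the weight of a symbol with $\ell_i\le d$.

For $j\le b$, let zone $j$ consist of the levels $D_{j-1}\le d<D_j$. Let zone $b+1$ consist of the levels $d\ge D_b$, and put $W_{b+1}=W_b$. A credit in zone $j$ saves at most $W_j$, and a debit in zone $j+1$ costs at least $W_j$. There are no debits in zone 1, and no credits beyond level $D_b$.

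Let $j+1$ be the first zone containing a debit. The debits have total mass at most $2r\,2^{-D_j}$. If $j\ge2$ this is less than $2^{-D_{j-1}}$. Hence no zone before zone $j$ contains a credit.

Suppose $j=b$. Every credit has at least the mass of every debit, so there are at least as many debits as credits. The cost therefore does not fall.

Suppose $j<b$. Let there be $X\ge1$ debits in zone $j+1$ and $Y$ credits in zone $j$. The debits in later zones have total mass at most $2r\,2^{-D_{j+1}}<2^{-D_j}$. Comparing masses gives $2Y<X+1$, and so $X-Y\ge1$. These $X$ debits and $Y$ credits together raise the cost by at least $W_j$. All other credits save at most $r\sum_{j<i\le b}\gamma_iW_i+rW_b\le W_j$. □

**3.2. Two Terraces.**

THEOREM 3.3. *If $r\le n/16$, then $R(n,r)\ge\lfloor\log(n/r)\rfloor-3$ and $\Gamma(n,r)\ge\lfloor\log(n/r)\rfloor-4$.*

*Proof.* Place one leaf at depth $D_1=\lfloor\log(n/r)\rfloor-3$. Choose $D_2\ge D_1$ with
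$$(1-2^{-D_1})\,2^{D_2}\ \le\ n-1\ <\ (1-2^{-D_1})\,2^{D_2+1}.$$
The other $n-1$ leaves then fill the tree at depths $D_2$ and $D_2+1$. Since $2^{D_2+1}\ge n$, we have $\gamma_2\ge\log r+2$. By Theorem 3.2 the sequence is $r$-stable for all small $W_2$. As $W_2\to0$ and $W_1\to1$, its cost tends to $D_1$, while OPT tends to 1. □

For example, on an alphabet of 256 bytes, take one length 5, 241 lengths 8, and 14 lengths 9. No ternary exchange improves this code once $W_1\ge12W_2$. It can thus spend five bits on a symbol that occurs almost all the time.

**3.3. Many Terraces.**

THEOREM 3.4. *Let $L=\lfloor\log n\rfloor-1$, $\rho=2r(\log n+1)$, and $s=\lceil\log 2\rho\rceil$. Then*
$$\Gamma(n,r)\ \ge\ \frac{L^2}{2s}-4\log n-1 .$$

*Proof.* Put $b=\lfloor L/s\rfloor$. If $b=0$ the bound is negative, so assume $b\ge1$.

For each $j<b$ take a perfect tree of height $\gamma_j=L-(b-j)s$, and attach tree $j+1$ in place of one leaf of tree $j$. These trees use fewer than $2^L\le n/2$ symbols. Tree $b$ holds the remaining $n'\ge2^L$ symbols, at relative depths $\gamma_b=\lfloor\log n'\rfloor\ge L$ and $\gamma_b+1$. The result is terraced, and all its steps lie between $s$ and $\log n$.

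Set $W_j=\rho^{\,b-j}W_b$, scaled to total weight 1. Then $2^{\gamma_j}\ge2^s>2r$, and
$$r\sum_{i>j}(\gamma_i+1)W_i\ \le\ \frac\rho2\cdot2W_{j+1}\ =\ W_j .$$
So the sequence is $r$-stable.

Since $2^LW_b\le1$, for $t\ge1$ the total weight of terrace $b-t$ is at most $2^{L-ts}\rho^tW_b\le2^{-t}$. The cost is therefore at least
$$D_b-\sum_{t\ge1}2^{-t}\,t\log n\ =\ D_b-2\log n .$$
Finally, $D_b\ge\sum_{t=0}^{b-1}(L-ts)\ge L^2/(2s)-L$, and $\mathrm{OPT}\le\log n+1$. □

## 4. No Local Minimum Is Much Worse.

In this section $\sum w_i=1$, the sequence $\boldsymbol\ell$ is $r$-stable, and
$$k=\lfloor(r-1)/2\rfloor,\qquad x=\log(n/k).$$
Note that $r/4\le k<r/2$.

**4.1. Grafting.** We use stability only through the following two inequalities.

THEOREM 4.1.

(a) *Let $J$ be a set of at most $k$ symbols, let $i\notin J$, and let the numbers $\pi_j>0$ $(j\in J)$ have sum at most 1. Then*
$$\sum_{j\in J}w_j\big(\ell_j-\ell_i-2-\log(1/\pi_j)\big)\ \le\ w_i .$$

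(b) $\displaystyle\sum_{j\le k}w_j\ell_j\ \le\ \sum_{j\le k}w_j\big(\log(1/w_j)+x+2\big).$

*Proof.* A symbol can be deleted from a code without lengthening any other symbol. First let it trade lengths with a symbol of the greatest length $q$. Then remove it, and shorten another symbol of length $q$ to $q-1$. In the multiset of lengths, this replaces just two entries.

(a) Assume $J$ is nonempty, and delete its symbols. Replace the leaf of $i$ by a node with two children. One child is $i$. The other is a tree for $J$ with depths at most $\lceil\log(1/\pi_j)\rceil$. At most $2k+1\le r$ of the original entries have been replaced, so the new code is no cheaper. In it, symbol $i$ has length at most $\ell_i+1$, each $j\in J$ has length at most $\ell_i+2+\log(1/\pi_j)$, and no other symbol is longer than before. The inequality follows.

(b) The sum $\sigma=\sum_{j\le k}2^{-\ell_j}$ is at least $k/n$. Let $p$ be the least integer with $2^{-p}\le\sigma$. Then $p\le\ell_1$ and $p<x+1$. For each $j$, both $2^{-p}$ and $\sum_{i<j}2^{-\ell_i}$ are multiples of $2^{-\ell_j}$, so the partial sums cannot jump over $2^{-p}$. Thus $\sum_{j\le k'}2^{-\ell_j}=2^{-p}$ for some $1\le k'\le k$.

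Merge the symbols $1,\dots,k'$ into one symbol of length $p$, and delete the symbols $k'+1,\dots,k$. Replace the leaf of the merged symbol by a tree for $1,\dots,k$ with depths at most $\lceil\log(1/w_j)\rceil$. At most $k'+2(k-k')+1\le r$ entries have been replaced, and no symbol beyond $k$ is longer than before. Stability gives the inequality. □

**4.2. How Fast the Code Space Can Shrink.** For $0\le m<n$ define
$$h(m)=-\log\sum_{j>m}2^{-\ell_j}.$$
Thus $2^{-h(m)}$ is the part of the code space left by the first $m$ symbols. The function $h$ is increasing, $h(0)=0$, and
$$h(m)\le\ell_m\quad(1\le m<n),\qquad\qquad \ell_{m+1}\le h(m)+\log n. \tag{4.1}$$
The first inequality holds because $1-\sum_{j\le m}2^{-\ell_j}$ is a positive multiple of $2^{-\ell_m}$. The second holds because $2^{-\ell_{m+1}}$ is the largest of at most $n$ terms.

We first bound the growth of $h$ across at most $k$ symbols. The proof cancels terms two steps apart, much as in the Fibonacci bound on Huffman codeword lengths [7].

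THEOREM 4.2. *If $0\le m<M<n$ and $M-m\le k$, then*
$$h(M)-h(m)\ \le\ 6+7\log\frac{w_{m+1}+\dots+w_M}{w_M}.$$

*Proof.* Write $V_a=\sum_{a<j\le M}w_j$. Suppose $m\le a<M$ and $h(M)>h(a)+1$. We claim that some $a'$ with $a<a'\le M$ satisfies
$$h(a')\le h(a)+5+\log\frac{V_a}{w_{a'}},\qquad V_{a'}\le w_{a+1},\qquad V_{a'}\le \frac{V_a}2. \tag{4.2}$$

The symbols $a+1,\dots,M$ occupy more than half of $2^{-h(a)}$. By averaging, one of them, say $i$, has
$$\ell_i\le h(a)+1+\log(V_a/w_i).$$
If $V_i\le w_i$, take $a'=i$. Otherwise let $J$ be the shortest final segment of $i+1,\dots,M$ whose weight exceeds $w_i$. Its weight is at most $2w_i$. Apply Theorem 4.1(a) with $\pi_j=w_j/(2w_i)$. Since $J$ weighs more than $w_i$, the factor multiplying $w_j$ is less than 1 for some $j\in J$. Take $a'$ to be this $j$, so that
$$\ell_{a'}<\ell_i+4+\log(w_i/w_{a'}).$$
In both cases (4.1) gives the first inequality of (4.2). In both cases also $a'\ge i$ and $V_{a'}\le w_i$, which give the other two.

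Starting from $a_0=m$, apply the claim repeatedly. This yields $a_0<\dots<a_s\le M$ with $h(M)\le h(a_s)+1$. If $s=0$ we are done. Otherwise put $\lambda=\log(V_m/w_M)$. Since $V_{a_{s-1}}\ge w_M$, the halving in (4.2) gives $s\le1+\lambda$.

For $2\le t<s$ we have $V_{a_t}\le w_{a_{t-1}}$. Cancelling these pairs leaves at most two numerators and as many denominators in the sum
$$\sum_{t=0}^{s-1}\log\frac{V_{a_t}}{w_{a_{t+1}}},$$
so the sum is at most $2\lambda$. Hence $h(M)-h(m)\le1+5(1+\lambda)+2\lambda$. □

For $y\ge0$ let $\mu(y)=\#\{j<n: w_j>2^{-y}\}$. Then $\mu(y)<2^y$.

THEOREM 4.3. *Let $G\ge2$ and $\Lambda=\log(kG)$. For all $y\ge0$,*
$$h(\mu(y))\ \le\ \Big(\frac y\Lambda+1\Big)\Big(\frac y2+G+25\Lambda\Big).$$

*Proof.* For an integer $u\ge1$ put $m=\mu((u-1)\Lambda)$ and $M=\mu(u\Lambda)$. We show that
$$h(M)-h(m)\ \le\ u\Lambda+G+24\Lambda. \tag{4.3}$$
Summing (4.3) over $u\le\lceil y/\Lambda\rceil$ then proves the theorem.

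The weights $w_{m+1},\dots,w_M$ lie within a factor $kG$ of each other. By Theorem 4.2, $h$ grows by at most $6+7\log(k^2G)\le6+14\Lambda$ across any $k$ or fewer consecutive symbols among them. So we may assume that $M-m>k$, and also that $h(M)>h(m)+1$.

The symbols $m+1,\dots,M$ then occupy more than half of $2^{-h(m)}$. There are fewer than $2^{u\Lambda}$ of them, so
$$\ell_{m+1}\le h(m)+1+u\Lambda .$$
Apply Theorem 4.1(a) with $i=m+1$, $J=\{M-k+1,\dots,M\}$, and $\pi_j=1/k$. Since $w_{m+1}\le kG\,w_M$, it gives
$$\ell_{M-k+1}\le\ell_{m+1}+2+\log k+G .$$
By (4.1), $h(M-k)\le h(m)+3+u\Lambda+\Lambda+G$. The last $k$ symbols add at most $6+14\Lambda$. As $\Lambda\ge1$, (4.3) follows. □

**4.3. The Light Symbols.** It remains to control the symbols of weight at most $k/n$. Write $z^+=\max(z,0)$.

THEOREM 4.4. *Let $\eta=h(\mu(x))$, $\Delta=\eta+\log n+3$, and $\tau=\sum_{j>k}w_j$. Then*
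$$\sum_jw_j(\ell_j-\Delta)^+\le1,\qquad\qquad g_{\mathbf w}(\boldsymbol\ell)\le H+x+4+\tau\eta .$$

*Proof.* The numbers $w_i+1/n$ sum to 2. So some $i>\mu(x)$ has $2^{-\ell_i}\ge2^{-\eta}(w_i+1/n)/2$. This symbol has $w_i\le k/n$, even if $i=n$. Put $t=\lceil nw_i\rceil$. Then $1\le t\le k$ and $\ell_i+2+\log t\le\Delta$.

In particular, the term $w_j(\ell_j-\Delta)^+$ vanishes for $j=i$. Apply Theorem 4.1(a), with $\pi_j=1/t$, to any set of at most $t$ symbols whose terms are positive. It shows that any $t$ of the $n$ terms have sum at most $w_i\le t/n$. Averaging gives the first inequality.

For $j>k$ we have $w_j\le1/k$, and hence $\Delta\le\log(1/w_j)+x+\eta+3$. Use this and the first inequality for the symbols $j>k$, and Theorem 4.1(b) for the others. The second inequality follows. □

**4.4. The Worst Local Minimum.**

THEOREM 4.5.

(a) *Uniformly for $3\le r\le n/32$,*
$$\Gamma(n,r)=\Theta\!\left(\frac{\log n\ \log(n/r)}{\log(r\log n)}\right).$$

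(b) *If $r\ge3$ and $\log r=o(\log n)$, then*
$$\Gamma(n,r)=\Big(\frac12+o(1)\Big)\frac{\log^2n}{\log(r\log n)} .$$

(c) *If $r\ge3$ and $n/r\to\infty$, then $R(n,r)=(1+o(1))\log(n/r)$.*

*Proof.* Write $\Phi=\log^2n/\log(r\log n)$, and take $G=\log n/\log\log n$ in Theorem 4.3. Both $\Lambda$ and the number $s$ of Theorem 3.4 equal $(1+o(1))\log(r\log n)$, uniformly in $r$. Since $x\le\log n$, Theorem 4.3 gives
$$\eta\le(\tfrac12+o(1))\,\Phi+O(\log n). \tag{4.4}$$
Theorem 4.4 bounds the excess over OPT by $x+4+\eta$. Together with Theorem 3.4, this yields
$$\Gamma(n,r)=(\tfrac12+o(1))\,\Phi\pm O(\log n). \tag{4.5}$$

(b) Here $\log n=o(\Phi)$, so (4.5) is the assertion.

(a) Theorem 3.3 gives $\Gamma(n,r)\ge\frac16\log(n/r)$. If $k<\sqrt n$, then $\log(n/r)=\Theta(\log n)$ and $\Phi=\Omega(\log n)$. This lower bound and (4.5) then give $\Gamma(n,r)=\Theta(\Phi)$, as required.

If $k\ge\sqrt n$, the asserted order is $\log(n/r)$. Now $\mu(x)<n/k\le k$, so Theorem 4.2 with $m=0$ gives $\eta\le6+7x$. Thus $\Gamma(n,r)\le8x+10$.

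(c) The lower bound is Theorem 3.3. For the upper bound, note that $\mathrm{OPT}\ge\max(1,H)$ and $H\ge\tau\log k$. For $k\ge2$, Theorem 4.4 therefore gives
$$g_{\mathbf w}(\boldsymbol\ell)/\mathrm{OPT}\ \le\ x+5+\eta/\log k .$$
If $k\ge\sqrt n$, the last term is $O(1)$. If $(\log n)^{2/3}\le\log k<\frac12\log n$, it is $O((\log n)^{2/3})=o(x)$ by (4.4).

There remains the case $\log k<(\log n)^{2/3}$, in which $\log(n/r)\sim\log n$. Here $\Lambda\to\infty$, while $\Lambda$ and $G$ are $o(\log n)$. By Theorem 4.3 there is a $\delta=o(1)$ such that
$$h(\mu(y))\le\delta\,(y+1)\log n\qquad(0\le y\le\log n).$$
Put $y_j=\min(x,\,1+\log(1/w_j))$. Then
$$\min(\ell_j,\Delta)\le\log n+3+h(\mu(y_j)).$$
Indeed, if $y_j=x$ the right side is $\Delta$. Otherwise $\mu(y_j)\ge j-1$, and (4.1) applies. Multiply by $w_j$, sum, and use Theorem 4.4:
$$g_{\mathbf w}(\boldsymbol\ell)\ \le\ \log n+4+\delta(H+2)\log n\ \le\ (1+o(1))\log n\cdot\mathrm{OPT}.\qquad\square$$

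## 5. Exact Neighborhoods and Long Descents.

**5.1. Exact Neighborhoods Are Exponentially Large.** Perhaps a short list of large, well-chosen moves could replace the exchanges. A **neighborhood structure** assigns to each path-length sequence a set of other sequences, independently of the weights. It is **exact** if, for all weights, every nonoptimal sequence has a strictly cheaper neighbor.

We follow the method that Savage, Weiner, and Bagchi used for the traveling salesman problem [13]. If some weights make $\mathbf u$ the only sequence cheaper than $\mathbf t$, then $\mathbf u$ must be a neighbor of $\mathbf t$.

THEOREM 5.1. *For $n\ge11$, every exact neighborhood structure gives some sequence at least $2^{n/3-5}$ neighbors. Also, if $n=2^c+2$ with $c\ge2$, then even the $(n-2)$-exchanges are not exact.*

*Proof.* Let $\mathbf s=\langle s_1\cdots s_{n-1}\rangle$ be a path-length sequence. Add a symbol 0 with $s_0=1$, and put $v_j=2^{-s_j}$. The codes matched to $\mathbf v$ correspond to the sets $X$ of symbols of total weight $1/2$: symbol $j$ has length $s_j$ if $j\in X$, and $s_j+1$ otherwise. By Theorem 2.3 these codes are the optimal ones. Let $\mathbf t$ be the code for $X=\{0\}$.

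Fix another such set $Z$. Add $\varepsilon$ to the weight of each symbol of $Z$, and add $\varepsilon(|Z|-\frac12)$ to the weight of symbol 0. For small $\varepsilon>0$, the unmatched codes remain more expensive than $\mathbf t$. The code for $X\ne\{0\}$ is cheaper than $\mathbf t$ exactly when $|X\cap Z|>|Z|-\frac12$, that is, when $X=Z$.

Let $\mathbf t_Z$ be the sorted code for $Z$. It has no entry 1, so it differs from $\mathbf t$. After the weights are sorted, it is the only path-length sequence cheaper than $\mathbf t$. Its profile determines how many entries of each value $Z$ takes from $\mathbf s$.

Now let $e=\lfloor(n-2)/3\rfloor$. Choose $\mathbf s$ with one entry 2, three entries of each value $3,\dots,e$, and six, seven, or eight larger entries. For $d=e,e-1,\dots,4$ in turn, put between zero and three entries $d$ into $Z$, keeping the accumulated weight a multiple of $2^{1-d}$. There are two choices at each step. The resulting weight is $0$, $1/8$, or $2/8$. It can be completed to $1/2$ with the entry 2 and at most two entries 3. This gives $2^{e-3}\ge2^{n/3-5}$ different sequences $\mathbf t_Z$.

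For the second statement take $\mathbf s=\langle1\ (c+1)\cdots(c+1)\rangle$, and let $Z$ consist of its $2^c$ larger entries. Then $\mathbf t=\langle1\ 2\ (c+2)\cdots(c+2)\rangle$ and $\mathbf t_Z=\langle2\ 2\ (c+1)\cdots(c+1)\rangle$ have only one entry in common. □

**5.2. First Improvement Can Take Exponential Time.** The simplest implementation of hill-climbing is a pair of nested loops. **Lexicographic first improvement** finds the lexicographically least $(p,q)$ for which a balancing or imbalancing exchange lowers the cost, makes that exchange, and starts again.

Exponentially long improving paths on easy problems go back to Klee and Minty [10]. They are also known for chains of valued constraints [8, 9]. We borrow from that work the idea of a chain in which each stage multiplies the moves of the previous one. Here the chain must be built from the symbol weights alone. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

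THEOREM 5.2. *For $n=4e$ with $e\ge6$, there are positive integer weights of at most $2n$ bits, and an initial sequence, on which lexicographic first improvement makes exactly $2F_{e-3}$ exchanges.*

*Proof.* The initial sequence has four entries of each value $3,\dots,e$, and eight entries $e+1$. Put $z_d=N_d-4(d-2)$ for $3\le d\le e$. Initially every $z_d$ is 0.

*The weights.* Give the first six symbols the base weight $2^{-3}$, and the last six the base weight $2^{-e-1}$. For $4\le d\le e$, give the base weight $2^{-d}$ to the four symbols $4(d-2)+z$ with $-1\le z\le2$. A sequence is matched to the base weights exactly when
$$N_2=0,\quad N_3\le6,\quad |z_d|\le2\ \ (4\le d\le e),\quad N_{e+1}\ge n-6,\quad N_{e+2}=n.$$
The initial sequence is matched. By Theorem 2.3 all matched sequences have the same base cost, and every other sequence costs at least $2^{-e-1}$ more.

Set $c_e=3/2$, $c_{e-1}=c_{e-2}=-1/2$, and $c_d=-c_{d+1}$ for $4\le d<e-2$. With $\varepsilon=2^{-2n}$, let
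$$\psi_d(z)=\varepsilon\,2^d(z-c_d)^2 .$$
For $4\le d\le e$ and $-1\le z\le2$, subtract $\psi_d(z)-\psi_d(z-1)$ from the weight of symbol $4(d-2)+z$.

Each weight changes by at most $6\varepsilon2^e$, and $\psi_d$ is convex. The weights thus remain positive and descending, and they are multiples of $\varepsilon$ less than 1. Each cost changes by at most $6\varepsilon2^en^2<2^{-e-2}$, so the search never leaves the matched sequences. On these the cost is a constant plus
$$\sum_{d=4}^e\psi_d(z_d).$$

*The rule.* Call a level $d$ with $4\le d\le e$ *settled* if $|z_d-c_d|=1/2$, and *unsettled* if $|z_d-c_d|=3/2$. A settled level minimizes its term. Initially level $e$ is unsettled and the others are settled.

We claim that every level is always of one of these two kinds. We claim also that the search always makes the exchange $(3,q)$ that settles the least unsettled level $q$.

An exchange with $p\le2$ is inapplicable or leads to an unmatched sequence. An exchange $(3,q')$ with $q'<q$ changes only terms that are already least. The exchange $(3,q)$ in the wrong direction raises the term of level $q$ and lowers none.

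By (2.2), the exchange $(3,q)$ in the right direction settles level $q$, and moves each $z_d$ with $4\le d<q$ by one. Those levels remain settled or become unsettled. So $|z_d|\le2$ for $4\le d<e$, and $z_e\in\{0,2\}$. By (2.1), $z_3=-\sum_{d=4}^ez_d2^{3-d}$, whence $|z_3|<2$. The new profile is therefore nondecreasing and matched. The cost falls by at least $2\varepsilon(2^q-\sum_{4\le d<q}2^d)>0$. This proves the claims. The search ends when all levels are settled, at an optimal code.

*The count.* Write $+$ for a balancing exchange and $-$ for an imbalancing one. Let $\sigma_d$ be the word formed by the signs of all exchanges with $q\ge d$. Each letter of $\sigma_{d+1}$ moves $z_d$ by $\pm1$. If this unsettles level $d$, then one letter is inserted before the next letter of $\sigma_{d+1}$, and it moves $z_d$ back by 2.

Let $P=(+\,-)$ and $Q=(-\,+)$. Then $\sigma_e=(+)$ and $\sigma_{e-1}=P$.

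Consider a level with $c_d=-1/2$, starting at $z_d=0$. On input $P$ it passes through $1,-1,-2,0$ and produces $PQ$. On input $Q$ it passes through $-1,0$ and produces $Q$. Symmetrically, a level with $c_d=1/2$ turns $Q$ into $QP$ and leaves $P$ unchanged.

These two substitutions alternate. The numbers of factors $P$ and $Q$ in $\sigma_{e-1},\sigma_{e-2},\dots$ are thus $(1,0),(1,1),(2,1),(2,3),(5,3),\dots$. So $\sigma_{e-t}$ has $2F_{t+1}$ letters for $t\ge1$. The whole search is $\sigma_4$. □

## 6. Application to Adaptive Coding.

**6.1. Steering a Hill-Climber.** A static search that starts from a good code ends at a good code. Parker and Ram suggested starting an adaptive coder from an agreed code and letting it climb as the frequencies change [12, §6.2]. In that setting a good start gives no protection in the worst case.

DEFINITION 6.1. *An* **on-line $r$-climber** *keeps a count for each symbol, initially 1, and a path-length sequence, initially arbitrary. It assigns the lengths in order of decreasing count. After sending a symbol it increments that symbol's count. It then makes $r$-exchanges that strictly lower the cost for the current counts. It may choose them by any rule, but it may stop only at a 3-stable sequence.*

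THEOREM 6.2. *For all $3\le r\le n$ and $\varepsilon>0$ there is an infinite message with the following property. On its prefixes, every on-line $r$-climber spends in the limit at least $\Gamma(n,r)-\varepsilon$ more bits per symbol than the static Huffman code for the prefix.*

*Proof.* All weight sequences below are descending and scaled to sum 1. Choose $\mathbf w^*$ and an $r$-stable $\boldsymbol\ell$ whose cost exceeds OPT by more than $\Gamma(n,r)-\varepsilon$. The same inequality holds for $\mathbf w=(1-\delta)\mathbf w^*+\delta\,2^{-\boldsymbol\ell}$ when $\delta>0$ is small.

*A path of codes.* Every sequence except $\langle1\ 2\cdots(n-1)\ (n-1)\rangle$ has three equal entries [12, Theorem 3.2]. It therefore admits a minimal imbalancing exchange, which raises the sum of its entries. Hence minimal exchanges connect all sequences. Let $\mathbf t_0,\dots,\mathbf t_m=\boldsymbol\ell$ be a path of minimal exchanges, where $\mathbf t_0$ is the sequence whose entries differ by at most 1.

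For uniform weights, $\mathbf t_0$ is the only 3-stable sequence. Any other is improved by the balancing exchange on its least entry and its two greatest entries.

*A path of weights.* Let $C_i$ be the set of weight sequences for which $\mathbf t_i$ is the unique optimum. It is convex and relatively open, and it contains $2^{-\mathbf t_i}$. Let $U_i$ be the relatively open set on which $\mathbf t_i$ and $\mathbf t_{i+1}$ are both cheaper than every other sequence.

One of these two sequences, say $\mathbf t$, has $q,q,q$ where the other has $q-1,q+1,q+1$. Among its symbols of length $q$, give the first the weight $2^{1-q}$ and the last two the weight $2^{-q}$. Give every other symbol $j$ the weight $\frac32 2^{-t_j}$. Only $\mathbf t_i$ and $\mathbf t_{i+1}$ are matched to these weights. By Theorem 2.3, scaling gives a point $\mathbf u_i\in U_i$ at which both are optimal.

It follows that the sets $C_i$ and $U_i$ cover the polygonal path
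$$\text{uniform},\ \ 2^{-\mathbf t_0},\ \ \mathbf u_0,\ \ 2^{-\mathbf t_1},\ \ \mathbf u_1,\ \dots,\ \ 2^{-\boldsymbol\ell}.$$
Extend the path by a last segment from $2^{-\boldsymbol\ell}$ to $\mathbf w$. In a neighborhood of that segment, $\boldsymbol\ell$ is strictly cheaper than every other sequence reachable from it by an $r$-exchange.

*The message.* Begin with many rounds of all $n$ symbols. The frequencies are then uniform, so the climber holds $\mathbf t_0$. Each further symbol now changes the frequencies as little as we please. Appending symbols evenly in the proportions $\mathbf v$ moves the frequencies along the segment toward $\mathbf v$, with arbitrarily small error, and brings them arbitrarily close to $\mathbf v$. So the sorted frequencies can be made to follow the path within any tolerance, and then converge to $\mathbf w$.

By compactness we may arrange that, until the last segment, any two consecutive sorted frequency sequences lie in a common $C_i$ or $U_i$. By induction the climber holds an optimal sequence throughout this part. In $C_i$ it has no improving move. In $U_i$ its only possible improving move is between $\mathbf t_i$ and $\mathbf t_{i+1}$, and it must make that move whenever the move is improving.

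The climber thus enters the last segment holding $\boldsymbol\ell$, and never moves again. Since $\ell_i<\ell_j$ implies $w_i>w_j$, each symbol $i$ eventually keeps the length $\ell_i$. The climber's rate tends to $g_{\mathbf w}(\boldsymbol\ell)$, and the rate of the static Huffman code tends to the optimal cost for $\mathbf w$. □

By comparison, Vitter's dynamic Huffman algorithm stays within one bit per symbol of the static Huffman code [14]. Such algorithms maintain Gallager's sibling property [4] by moving whole subtrees, and one move can replace many lengths. Theorems 4.5 and 6.2 show that a climber with bounded worst-case loss also needs large moves: it must be allowed to replace $\Omega(n)$ lengths at once.

**6.2. Remaining Questions.** Our results leave three matters open. For $r=n^\alpha$ with fixed $0<\alpha<1$, we have determined $\Gamma(n,r)$ only up to a constant factor. Theorem 5.2 concerns one pivot rule, and we do not know whether steepest descent by ternary exchanges always stops in polynomially many steps. Finally, the messages of Theorem 6.2 may be extremely long before the loss appears. It would be useful to know how much a climber can lose on messages of length polynomial in $n$.

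## REFERENCES

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit, *Local search heuristics for k-median and facility location problems*, SIAM J. Comput., 33 (2004), pp. 544–562.

[2] S. Foldes, S. Radeleczki, *On the imbalance lattice of path-length sequences of binary trees*, arXiv:1307.0161, 2013.

[3] R.G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[4] R.G. Gallager, *Variations on a theme by Huffman*, IEEE Trans. Inform. Theory, 24 (1978), pp. 668–674.

[5] M.J. Golin, G. Rote, *A dynamic programming algorithm for constructing optimal prefix-free codes with unequal letter costs*, IEEE Trans. Inform. Theory, 44 (1998), pp. 1770–1781.

[6] D.A. Huffman, *A method for the construction of minimum-redundancy codes*, Proc. IRE, 40 (1952), pp. 1098–1101.

[7] G.O.H. Katona, T.O.H. Nemetz, *Huffman codes and self-information*, IEEE Trans. Inform. Theory, 22 (1976), pp. 337–340.

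[8] A. Kaznatcheev, D.A. Cohen, P.G. Jeavons, *Representing fitness landscapes by valued constraints to understand the complexity of local search*, J. Artificial Intelligence Res., 69 (2020), pp. 1077–1102.

[9] A. Kaznatcheev, W. Volgering, *All ascents exponential from valued constraint graphs of pathwidth three*, arXiv:2601.16156, 2026.

[10] V. Klee, G.J. Minty, *How good is the simplex algorithm?*, in Inequalities III, O. Shisha, ed., Academic Press, 1972, pp. 159–175.

[11] L.L. Larmore, T.M. Przytycka, *Constructing Huffman trees in parallel*, SIAM J. Comput., 24 (1995), pp. 1163–1169.

[12] D.S. Parker, P. Ram, *The construction of Huffman codes is a submodular ("convex") optimization problem over a lattice of binary trees*, SIAM J. Comput., 28 (1999), pp. 1875–1905.

[13] S. Savage, P. Weiner, A. Bagchi, *Neighborhood search algorithms for guaranteeing optimal traveling salesman tours must be inefficient*, J. Comput. System Sci., 12 (1976), pp. 25–35.

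[14] J.S. Vitter, *Design and analysis of dynamic Huffman codes*, J. ACM, 34 (1987), pp. 825–845.
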